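# Compositional Abstraction of Stochastic Networks under Relaxed Dissipativity: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note gives a short proof of the compositionality theorem of Lavaei, Soudjani and Zamani for networks of discrete-time stochastic control systems. The theorem turns a weighted sum of *finite-step stochastic storage functions* into a *finite-step stochastic simulation function*. It assumes that the local decay terms dominate the squared state errors, that a dissipativity-type matrix inequality holds, and that the abstract network uses the concrete coupling matrix followed by a quantizer with bounded error. The proof rests on two facts: a quadratic polynomial with negative definite leading part is bounded above, and the largest term of a sum is at least the average. A separate computation recovers the original gains and shows that the resulting error constant never exceeds the original one. For a ring road of 50 cells with quantized internal inputs, the part of this constant due to their quantization is about 200 times smaller.

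## 1. Introduction

**Motivations.** A finite abstraction of a large stochastic network can usually be built only one subsystem at a time. One then needs a theorem that combines the local error certificates into a certificate for the network. The main result of Lavaei, Soudjani and Zamani [LSZ19, Theorem 4.5] is of this kind. It requires decay only over blocks of $M$ steps, and it allows the signals exchanged by the abstractions to be quantized. The purpose of this note is to prove it with as little computation as possible.

**Related Literature.** Adding storage functions over an interconnection goes back to Willems [Wil72]. The matrix inequality used below is the stability test presented in [AMP16]. Zamani and Arcak [ZA16] brought this method to abstractions. It was applied to symbolic models in [SGZ17], and to finite Markov decision processes in [LSZ18]. In [LSZ18, Theorem 4.2] the concrete and abstract couplings match exactly, so the total supply rate is nonpositive and can be discarded. Quantization destroys this property, and most of the proof in [LSZ19] deals with the consequences.

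**Contributions.** We prove [LSZ19, Theorem 4.5] under its own hypotheses. The state sets may be unbounded, the abstractions may be infinite, and the gains may be nonlinear. From the original proof we keep the summation of the local inequalities, and the idea of paying for the quantization error with a fraction $\bar\mu$ of the decay. Its other two parts are removed.

1. The original proof expands the perturbed supply rate and applies Young's inequality to the cross term. It then makes two spectral estimates, with a case distinction on the sign of the supply matrix. We look only at the terms of degree two in the state error. The cross term is never computed.
2. The original proof defines the network gains by three constrained optimization problems and inverts one of the value functions. One must then show that these value functions are comparison functions, a step left to the reader in [LSZ18, LSZ19]. We use finite minima and sums of rescaled local gains, for which this is immediate.

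The resulting proof is in Subsection 7.1 and quotes no other result. Proposition 4.5, which that proof does not use, shows that nothing quantitative is lost.

Both of our devices are classical. The first is the principle behind Finsler's lemma on quadratic forms that are definite on a subspace [Fin37, Deb52]. The second is the usual argument for the weak triangle inequality of comparison functions; see [Kel14]. Only their use in shortening this proof is claimed here.

**Recent Works.** Apart from [LSZ19], the closest result we know is that of Smith, Arcak and Zamani [SAZ18, Theorem 4], for deterministic continuous-time networks with mismatched couplings. They also bound the whole perturbed supply rate at once. Their bound is an additional hypothesis, whereas the bound needed here follows from the assumptions (cf. Remark 4.3). Saharsh et al. [SBS+26] study approximate composition of stochastic systems under incremental input-to-state stability, and obtain bisimulation relations with moment bounds. We know of no earlier proof of Theorem 4.2 other than that of [LSZ19].

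## 2. Discrete-Time Stochastic Control Systems

### 2.1. Notation

Norms are Euclidean, and $[x_1;\ldots;x_N]$ is the vector obtained by stacking the $x_i$. We write $\preceq$ for the semidefinite order and $\lambda_{\max}$ for the largest eigenvalue of a symmetric matrix. The class $\mathcal K$ consists of the continuous, strictly increasing functions $\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ that vanish at $0$. Its unbounded members form $\mathcal K_\infty$. Both classes are closed under finite sums and finite minima. All sets and maps describing the systems and their storage functions are Borel.

### 2.2. $M$-Sampled Systems

Fix an integer $M\ge1$, and observe a network of subsystems $\Sigma_1,\ldots,\Sigma_N$ at the times $k=0,M,2M,\ldots$ The external input acts only at the last step of each block. As in [LSZ19, Theorem 4.5], the sampled network is given through *auxiliary subsystems*. These and the abstractions $\widehat\Sigma_i$ evolve according to

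$$
x_i^+=\tilde f_i(x_i,\nu_i,w_i,\tilde\varsigma_i),\qquad
\hat x_i^+=\hat f_i(\hat x_i,\hat\nu_i,\hat w_i,\tilde\varsigma_i).
\tag{2.1}
$$

Here $x_i\in X_i\subseteq\mathbb R^{n_i}$ and $\hat x_i\in\hat X_i\subseteq X_i$ are the states at time $k$, and the superscript $+$ refers to time $k+M$. The external inputs $\nu_i\in U_i$ and $\hat\nu_i\in\hat U_i$ are applied at time $k+M-1$. The internal inputs $w_i\in\tilde W_i$ and $\hat w_i\in\hat W_i$ lie in $\mathbb R^{p_i}$.

The vector $\tilde\varsigma_i$ collects the noise that reaches subsystem $i$ during the block. These vectors need not be independent of one another. The symbol $\mathbb E$ denotes expectation over the noise, with the current states and inputs held fixed.

Symbols without an index denote stacked vectors or product sets, such as $x=[x_1;\ldots;x_N]$ and $X=\prod_iX_i$. We put $n=\sum_in_i$ and $p=\sum_ip_i$.

## 3. Finite-Step Stochastic Storage and Simulation Functions

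The two notions below are those of [LSZ19]. The first concerns a subsystem and the second a closed network.

**Definition 3.1.** A map $V_i:X_i\times\hat X_i\to\mathbb R_{\ge0}$ is a *finite-step stochastic storage function* (FStF) from $\widehat\Sigma_i$ to $\Sigma_i$ if there are $\alpha_i\in\mathcal K_\infty$, $\kappa_i\in\mathcal K$, $\rho_i\in\mathcal K_\infty\cup\{0\}$, $\psi_i\ge0$ and a symmetric matrix $\bar X_i$ with the following two properties. First, for all $x_i,\hat x_i$,

$$
\alpha_i(\|x_i-\hat x_i\|)\le V_i(x_i,\hat x_i).
\tag{3.1}
$$

Second, for all $x_i,\hat x_i,\hat\nu_i$ there is a $\nu_i$ such that, for all $w_i,\hat w_i$,

$$
\begin{aligned}
\mathbb E\,V_i(x_i^+,\hat x_i^+)-V_i(x_i,\hat x_i)\le{}&-\kappa_i(V_i(x_i,\hat x_i))+\rho_i(\|\hat\nu_i\|)+\psi_i\\
&+\begin{bmatrix}w_i-\hat w_i\\ x_i-\hat x_i\end{bmatrix}^T\bar X_i\begin{bmatrix}w_i-\hat w_i\\ x_i-\hat x_i\end{bmatrix}.
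\end{aligned}
\tag{3.2}
$$

The last term is called the *supply rate*.

**Definition 3.2.** Let $\Sigma$ and $\widehat\Sigma$ have no internal inputs. A map $V:X\times\hat X\to\mathbb R_{\ge0}$ is a *finite-step stochastic simulation function* (FSF) from $\widehat\Sigma$ to $\Sigma$ if there are $\alpha\in\mathcal K_\infty$, $\kappa\in\mathcal K$, $\rho\in\mathcal K_\infty\cup\{0\}$ and $\psi\ge0$ with the following two properties. First, for all $x,\hat x$,

$$
\alpha(\|x-\hat x\|)\le V(x,\hat x).
\tag{3.3}
$$

Second, for all $x,\hat x,\hat\nu$ there is a $\nu$ such that

$$
\mathbb E\,V(x^+,\hat x^+)-V(x,\hat x)\le-\kappa(V(x,\hat x))+\rho(\|\hat\nu\|)+\psi.
\tag{3.4}
$$

When $\kappa(r)\ge\hat\kappa r$ for some $0<\hat\kappa<1$, an FSF bounds the probability that the sampled trajectories separate within a finite horizon [LSZ19, Theorem 3.2]. We do not use this fact, but it explains why a small $\psi$ is desirable.

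## 4. Compositional Abstractions for Interconnected Systems

### 4.1. Concrete and Abstract Interconnections

**Definition 4.1.** Let $G_a,\hat G_a\in\mathbb R^{p\times n}$. Let $\Pi_w$ be a quantizer that moves the $i$-th block of its argument by at most $\beta_i$, and put $\boldsymbol\beta=[\beta_1;\ldots;\beta_N]$. The sampled networks $\Sigma$ and $\widehat\Sigma$ are obtained from (2.1) by setting

$$
w=G_ax,\qquad \hat w=\Pi_w(\hat G_a\hat x).
\tag{4.1}
$$

Both are required to be well posed, meaning that (4.1) defines elements of $\tilde W$ and $\hat W$ for all $x\in X$ and $\hat x\in\hat X$.

### 4.2. Compositionality Result

Given weights $\mu_i>0$, define the total supply rate $Q$ on $\mathbb R^p\times\mathbb R^n$, and its symmetric matrix $\bar X_{cmp}$, by

$$
Q(u,e):=\sum_{i=1}^N\mu_i\begin{bmatrix}u_i\\ e_i\end{bmatrix}^T\bar X_i\begin{bmatrix}u_i\\ e_i\end{bmatrix}
=\begin{bmatrix}u\\ e\end{bmatrix}^T\bar X_{cmp}\begin{bmatrix}u\\ e\end{bmatrix}.
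$$

**Theorem 4.2** ([LSZ19, Theorem 4.5])**.** *Let $\Sigma$ and $\widehat\Sigma$ be as in Definition 4.1, and let $V_i$ be an FStF from $\widehat\Sigma_i$ to $\Sigma_i$ for each $i$. Suppose that $\mu_1,\ldots,\mu_N>0$ and $0<\bar\mu<1$, and that*

$$
\|x_i-\hat x_i\|^2\le\frac{\mu_i}{\bar\mu}\,\kappa_i(V_i(x_i,\hat x_i))\quad\text{for all }i,\ x_i\in X_i,\ \hat x_i\in\hat X_i,
\tag{4.2}
$$

$$
G_a=\hat G_a,
\tag{4.3}
$$

$$
\begin{bmatrix}G_a\\ I_n\end{bmatrix}^T\bar X_{cmp}\begin{bmatrix}G_a\\ I_n\end{bmatrix}\preceq0.
\tag{4.4}
$$

*Then $V(x,\hat x):=\sum_{i=1}^N\mu_iV_i(x_i,\hat x_i)$ is an FSF from $\widehat\Sigma$ to $\Sigma$.*

The proof is in Subsection 7.1 of the Appendix. It yields the constant $\psi=\sum_i\mu_i\psi_i+\psi_\beta$, where

$$
\psi_\beta:=\sup\big\{Q(G_ae+q,e)-\bar\mu^2\|e\|^2\ :\ e\in\mathbb R^n,\ q\in\mathbb R^p,\ \|q\|\le\|\boldsymbol\beta\|\big\}.
\tag{4.5}
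$$

**Remark 4.3.** The term $-\bar\mu^2\|e\|^2$ is what makes (4.5) finite. For example, $n=p=1$, $G_a=0$ and $Q(u,e)=2ue$ satisfy (4.4), but $Q(q,e)$ is unbounded above in $e$ whenever $q\neq0$. So a bound on the supply rate in terms of the mismatch alone, as assumed in [SAZ18], does not follow from (4.4).

**Remark 4.4.** The quantizer and condition (4.3) enter the proof only through the bound $\|G_a\hat x-\hat w\|\le\|\boldsymbol\beta\|$. If $\hat X$ is finite, one may therefore drop (4.3) and replace $\|\boldsymbol\beta\|$ in (4.5) by the largest value of $\|G_a\hat x-\hat w\|$.

### 4.3. Gains and Error Constant

The statement of Theorem 4.2 names no constants, but the proof in [LSZ19] provides some. To compare with them, put

$$
\Delta:=\Big\{t\in\mathbb R_{\ge0}^N:\sum_i\mu_it_i=1\Big\},\qquad
\Theta:=\big\{t\in\mathbb R_{\ge0}^N:\|t\|=1\big\}.
$$

The gains of [LSZ19] are $\bar\alpha^{-1}$, $\bar\kappa$ and $\bar\rho$, where

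$$
\begin{gathered}
\bar\alpha(r):=\max_{t\in\Delta}\sum_i\alpha_i^{-1}(rt_i),\qquad
\bar\kappa(r):=(1-\bar\mu)\min_{t\in\Delta}\sum_i\mu_i\kappa_i(rt_i),\\
\bar\rho(r):=\max_{t\in\Theta}\sum_i\mu_i\rho_i(rt_i).
\end{gathered}
\tag{4.6}
$$

Define the matrices

$$
J:=\begin{bmatrix}G_a\\ I_n\end{bmatrix},\qquad
E:=\begin{bmatrix}I_p\\ 0_{n\times p}\end{bmatrix},\qquad
P:=\bar X_{cmp}JJ^T\bar X_{cmp},
$$

$$
A:=E^T\bar X_{cmp}E,\qquad L:=E^T\bar X_{cmp}J,\qquad H:=\bar\mu^2I_n-J^T\bar X_{cmp}J.
$$

Let $\sigma$ be $0$ if $\bar X_{cmp}\preceq0$, and the spectral radius of $\bar X_{cmp}$ otherwise. The error constant of [LSZ19] is $\sum_i\mu_i\psi_i$ plus the last expression in (4.7) below.

**Proposition 4.5.** *Under the hypotheses of Theorem 4.2, the following hold.*

*(i) The function $V$ satisfies Definition 3.2 with the gains $\bar\alpha^{-1},\bar\kappa,\bar\rho$ and the constant $\psi=\sum_i\mu_i\psi_i+\psi_\beta$.*

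*(ii) The matrix $H$ is positive definite, and*

$$
\psi_\beta=\|\boldsymbol\beta\|^2\max\big\{0,\lambda_{\max}(A+LH^{-1}L^T)\big\}
\le\|\boldsymbol\beta\|^2\Big(\frac{\lambda_{\max}(P)}{\bar\mu^2}+\sigma\Big).
\tag{4.7}
$$

The proof is in Subsection 7.2.

## 5. Case Study

We evaluate both sides of (4.7) for the ring road of [LSZ19, Subsection 6.4]. In that example the internal inputs are matched exactly, so neither quantity appears. Here we allow them to be quantized.

The network has $N=50$ scalar cells, $M=1$, and $G_a$ is the cyclic shift. The storage functions given there are $V_i=(x_i-\hat x_i)^2$, with $\kappa_i(s)=0.01s$ and

$$
\bar X_i=\begin{bmatrix}a&b\\ b&-1.9a\end{bmatrix},\qquad a=0.320112,\quad b=0.1404.
$$

Take $\mu_i=1$ and $\bar\mu=0.01$, the largest value that (4.2) then allows.

The Fourier basis diagonalizes $G_a$, with eigenvalues $\exp(\mathrm i\theta)$ for $\theta\in\frac{2\pi}{50}\mathbb Z$. The eigenvalues of $J^T\bar X_{cmp}J$ are $2b\cos\theta-0.9a\le-0.0073008$, so (4.4) holds. Those of $A+LH^{-1}L^T$ are

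$$
a+\frac{a^2+b^2+2ab\cos\theta}{10^{-4}+0.9a-2b\cos\theta}.
$$

The largest occurs at $\theta=0$ and gives $\psi_\beta\approx29.0\,\|\boldsymbol\beta\|^2$.

The nonzero eigenvalues of $P$ are those of $J^T\bar X_{cmp}^2J$, namely $4.61a^2+2b^2-1.8ab\cos\theta$. Hence $\lambda_{\max}(P)\approx0.59272$. Since $\sigma\approx0.63$, the last expression in (4.7) is about $5928\,\|\boldsymbol\beta\|^2$. The gap arises mainly because (4.5) retains the slack in (4.4), which the original estimate discards.

## 6. Discussion

Condition (4.2) supplies a negative definite quadratic term at the price of a fraction of the decay. Once this term is added to the supply rate, a bounded error in the coupling changes only terms of lower degree, and so costs only a constant. Together with an averaging argument for the gains, this proves the compositionality theorem. The construction of the local storage functions is a separate problem, treated in [LSZ19, Section 5], and we have not addressed it.

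## References

[AMP16] M. Arcak, C. Meissen, and A. Packard. *Networks of Dissipative Systems*. Springer, 2016.

[Deb52] G. Debreu. Definite and semidefinite quadratic forms. *Econometrica*, 20:295–300, 1952.

[Fin37] P. Finsler. Über das Vorkommen definiter und semidefiniter Formen in Scharen quadratischer Formen. *Commentarii Mathematici Helvetici*, 9:188–192, 1937.

[Kel14] C. M. Kellett. A compendium of comparison function results. *Mathematics of Control, Signals, and Systems*, 26:339–374, 2014.

[LSZ18] A. Lavaei, S. Soudjani, and M. Zamani. From dissipativity theory to compositional construction of finite Markov decision processes. In *Hybrid Systems: Computation and Control*, pages 21–30, 2018. arXiv:1712.07793.

[LSZ19] A. Lavaei, S. Soudjani, and M. Zamani. Compositional abstraction of large-scale stochastic systems: A relaxed dissipativity approach. arXiv:1902.01223, 2019.

[SAZ18] S. W. Smith, M. Arcak, and M. Zamani. Approximate abstractions of control systems with an application to aggregation. arXiv:1809.03621, 2018.

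[SBS+26] S. Saharsh, S. Belamfedel Alaoui, A. Swikir, P. Jagtap, and A. Saoud. Compositional approximately bisimilar abstractions of stochastic interconnected systems. arXiv:2610.34895, 2026.

[SGZ17] A. Swikir, A. Girard, and M. Zamani. From dissipativity theory to compositional synthesis of symbolic models. arXiv:1710.05585, 2017.

[Wil72] J. C. Willems. Dissipative dynamical systems, part I: General theory. *Archive for Rational Mechanics and Analysis*, 45:321–351, 1972.

[ZA16] M. Zamani and M. Arcak. Compositional abstraction for networks of control systems: A dissipativity approach. arXiv:1608.01590, 2016.

## 7. Appendix

When their arguments are omitted, $V$ and $V_i$ are evaluated at the current states.

### 7.1. Proof of Theorem 4.2

View the expression in (4.5) as a polynomial in $e$. Its part of degree two is $Q(G_ae,e)-\bar\mu^2\|e\|^2$, which is at most $-\bar\mu^2\|e\|^2$ by (4.4). Its other coefficients are bounded, because $q$ is bounded. The expression is therefore at most $-\bar\mu^2\|e\|^2+C(1+\|e\|)$ for some constant $C$, so $\psi_\beta<\infty$. Taking $e=0$ and $q=0$ shows that $\psi_\beta\ge0$.

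Given $x,\hat x,\hat\nu$, choose each $\nu_i$ as in Definition 3.1, and put

$$
e:=x-\hat x,\qquad q:=G_a\hat x-\hat w,\qquad D:=\sum_i\mu_i\kappa_i(V_i).
$$

By (4.1) and (4.3), we have $w-\hat w=G_ae+q$ and $\|q\|\le\|\boldsymbol\beta\|$. Hence (4.5) and (4.2) give

$$
Q(w-\hat w,e)\le\bar\mu^2\|e\|^2+\psi_\beta\le\bar\mu D+\psi_\beta.
$$

Adding the inequalities (3.2) with weights $\mu_i$, and writing $\psi=\sum_i\mu_i\psi_i+\psi_\beta$, we obtain

$$
\mathbb E\,V(x^+,\hat x^+)-V\le-(1-\bar\mu)D+\sum_i\mu_i\rho_i(\|\hat\nu_i\|)+\psi.
\tag{7.1}
$$

Now define

$$
\alpha(r):=\min_i\mu_i\alpha_i\Big(\frac r{\sqrt N}\Big),\qquad
\kappa(r):=(1-\bar\mu)\min_i\mu_i\kappa_i\Big(\frac r{N\mu_i}\Big),\qquad
\rho:=\sum_i\mu_i\rho_i.
$$

As finite minima and sums, these lie in $\mathcal K_\infty$, $\mathcal K$ and $\mathcal K_\infty\cup\{0\}$, respectively. Some index $j$ has $\|e_j\|^2\ge\|e\|^2/N$, so (3.1) gives $V\ge\mu_j\alpha_j(\|e_j\|)\ge\alpha(\|e\|)$. This is (3.3). Some index $l$ has $\mu_lV_l\ge V/N$, so $(1-\bar\mu)D\ge(1-\bar\mu)\mu_l\kappa_l(V_l)\ge\kappa(V)$. Since $\|\hat\nu_i\|\le\|\hat\nu\|$ for every $i$, (7.1) implies (3.4). ∎

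### 7.2. Proof of Proposition 4.5

(i) Write $(V_i)_i=Vt$ with $t\in\Delta$, and $(\|\hat\nu_i\|)_i=\|\hat\nu\|\,t'$ with $t'\in\Theta$. By (3.1) and (4.6),

$$
\|e\|\le\sum_i\alpha_i^{-1}(V_i)\le\bar\alpha(V),\qquad
(1-\bar\mu)D\ge\bar\kappa(V),\qquad
\sum_i\mu_i\rho_i(\|\hat\nu_i\|)\le\bar\rho(\|\hat\nu\|).
$$

In view of (7.1), it remains to check that the functions (4.6) belong to the required classes. If all $\rho_i$ vanish, then $\bar\rho=0$ and only $\bar\alpha$ and $\bar\kappa$ need checking.

Each function is an extremum, over a compact set of $t$, of a continuous function $g(r,t)$ with $g(0,t)=0$. It is therefore continuous and vanishes at $0$. Fixing $t$ on a suitable coordinate axis shows that the two maxima are positive for $r>0$ and unbounded. The minimum is positive for $r>0$ because it is attained at some $t\ne0$.

For fixed $t$, the function $g(\cdot,t)$ is either identically zero or strictly increasing. Let $0<r<r'$. For a maximum, choose $t$ optimal at $r$; for the minimum, choose $t$ optimal at $r'$. In both cases $g(\cdot,t)$ is not identically zero, so $g(r,t)<g(r',t)$. The extremum at $r$ is at most $g(r,t)$, and the extremum at $r'$ is at least $g(r',t)$. Each function is thus strictly increasing.

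(ii) By (4.4), $H\succeq\bar\mu^2I_n$. Since $[G_ae+q;e]=Je+Eq$, the expression in (4.5) equals

$$
q^TAq+2q^TLe-e^THe
=q^T(A+LH^{-1}L^T)q-(e-H^{-1}L^Tq)^TH(e-H^{-1}L^Tq).
$$

Maximizing over $e$, and then over $\|q\|\le\|\boldsymbol\beta\|$, gives the equality in (4.7).

For the inequality, note that $H^{-1}\preceq\bar\mu^{-2}I_n$, $LL^T=E^TPE$, $\bar X_{cmp}\preceq\sigma I_{p+n}$ and $E^TE=I_p$. Therefore

$$
A+LH^{-1}L^T\preceq E^T\big(\bar X_{cmp}+\bar\mu^{-2}P\big)E\preceq\big(\sigma+\bar\mu^{-2}\lambda_{\max}(P)\big)I_p.
$$

The scalar on the right is nonnegative, and (4.7) follows. ∎
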